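# Stochastic Multiobjective Optimization with Convex Lipschitz Losses: Dimension-Free Criteria and Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study problems in which a decision from a convex subset of the Euclidean unit ball produces a fixed number of convex, 1-Lipschitz random losses. Each objective is a possibly nonconvex function of their joint law. For bounded losses, we prove that an objective can be minimized with a sample size independent of the decision dimension if and only if it is monotone and weakly continuous. Regularized sample average approximation then converges exponentially fast, for all scalarization weights at once. We also determine, up to logarithmic factors, the dimension-free minimax error for the expectation of every nondecreasing, uniformly continuous function $h$ of the losses. It is governed by the one-sided second differences of $h$. In particular, if such an $h$ has a Lipschitz gradient, then the rate $N^{-1/2}$ of convex stochastic programming holds up to a factor $\log N$, although the problem may be nonconvex. The results concern sample sizes, not computing time.

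**Keywords** Stochastic multiobjective programming · Sample average approximation · Smoothing · Probability objectives · Minimax rate

## 1 Introduction

Fliege and Xu [1] approximate the efficient set of a problem with expected value objectives by combining scalarization, smoothing and sample average approximation (SAA). They prove exponential convergence, with constants that depend on the dimension $m$ of the decision. In their location experiment, however, small samples already work well, and they report similar behaviour in higher dimensions. They close with two further kinds of objective: the variance, which they expect to be a simple extension, and the probability of a constraint, which they leave open. This suggests two questions. Which objectives can be minimized from a sample whose size does not depend on $m$? How large must that sample be?

The answers are known for the expectation of a convex Lipschitz loss. Stochastic approximation and regularized SAA reach accuracy $\epsilon$ with $O(\epsilon^{-2})$ observations in every dimension [2–4], whereas plain SAA may need a number linear in $m$ [5, 6]. Lipschitz functions of affine losses can be handled by Rademacher complexity [7].

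Bounds for several objectives [8, 9] and for general risk functionals [10, 11] rely on uniform convergence, which has no dimension-free rate for convex losses [3, 5]. The bounds for chance constraints in [12, 13] also grow with $m$. Areces and Duchi [14] characterize distribution-free solvability of convex expected loss problems. Here the class of losses is fixed and the criterion is arbitrary.

We assume throughout that there are $d$ convex, 1-Lipschitz losses on a convex subset of the unit ball. Our contributions are the following.

1. For bounded losses, a criterion has a dimension-free sample size exactly when it is monotone and weakly continuous (Theorem 3.2). No regularity of the criterion is assumed in advance, and convexity of the criterion plays no role.

2. For such criteria, SAA with a quadratic penalty converges exponentially fast, with constants independent of $m$ and of the number of objectives (Theorem 3.1). The same holds for probability objectives under a density bound. The variance, in contrast, needs a sample size at least linear in $m$ (Sect. 6).

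3. Let the criterion be the expectation of a nondecreasing, uniformly continuous function $h$ of the losses, normalized as in Assumption 4.1. Put
$$\kappa(s):=s^2+\sup_{z,\ \|w\|\le s}\Big\{h(z)-\frac{h(z+w)+h(z-w)}2\Big\}.$$
Up to logarithmic factors and constants depending on $d$, the minimax error over all dimensions is $\kappa(s_*)$, where $Ns_*^2\kappa(s_*)=1$ (Theorem 5.1). Both bounds hold for each individual $h$. The rate is $N^{-1/2}$ up to a logarithm when $h$ is weakly convex, and exactly $N^{-\alpha/(\alpha+2)}$ when $\kappa(s)\asymp s^\alpha$ with $0<\alpha<2$.

Several ingredients are borrowed. The disjoint caps in the lower bounds are Feldman's [5]. Theorem 3.1 combines sample compression [15] with a least-norm argument of the kind used for Helly's theorem without dimension [16]. Enumerating the possible runs of an algorithm and then selecting among them is an idea from [17, 18]. Our runs contain randomized Kaczmarz steps [19], and the selection uses chaining, as in [20]. The main new step is Lemma 4.2. For weakly convex $h$, it shows that $O(1/\gamma)$ guessed bits suffice to approximate a global minimizer within $O(\gamma)$, both in objective value and in mean square loss.

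Section 2 fixes the setting. Section 3 treats SAA and the characterization. Sections 4 and 5 establish the rates, and Sect. 6 gives applications.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the componentwise order, $\mathbf 1$ for the vector of ones and $\Pi_X$ for the projection onto $X$. Maxima and minima of two vectors are componentwise, and $a_+:=\max\{a,0\}$. The relative entropy of two Bernoulli laws is $\mathrm{kl}(q'\|q)$. The smoothed maximum is
$$p(y,t):=t\log\sum_i e^{y_i/t}\quad(t>0),\qquad p(y,0):=\max_i y_i .$$

For an interval $J$, let $\mathcal P(J)$ be the set of laws with compact support in $J^d$. Let $\pi(\mu,\nu)$ be the infimum of all $r>0$ for which some coupling $(Z,Z')$ of $\mu$ and $\nu$ satisfies $\mathrm{Prob}(\|Z-Z'\|_\infty>r)\le r$. This is the Prokhorov metric. It metrizes weak convergence, and $\mathcal P(J)$ is compact when $J$ is [21, Chap. 11].

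The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.2 Problem Statement

An *instance* consists of a dimension $m$, a set $X\subseteq\mathbb R^m$, a random element $\xi$ and a loss vector $f(x,\xi)\in\mathbb R^d$ satisfying the following.

**Assumption 2.1**

(a) $X$ is a nonempty closed convex subset of the unit ball.

(b) Each component $f_l$ is measurable in $\xi$, and is convex and 1-Lipschitz in $x\in\mathbb R^m$.

A *method* knows $X$ and $f$, but not the law of $\xi$. It receives independent copies $\xi^1,\dots,\xi^N$ and returns a point $\hat x\in X$, possibly using randomization. We write $\mu_x$ for the law of $f(x,\xi)$ and $\hat\mu_x$ for its empirical counterpart. An instance has *range* $J$ if, almost surely, $f(x,\xi)\in J^d$ for all $x\in X$.

Fix an open interval $I\subseteq\mathbb R$. A *criterion* is any function $\rho:\mathcal P(I)\to\mathbb R$, and $\rho(Z)$ is its value at the law of $Z$. Given $n$ criteria, the true problem is
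$$\min_{\preceq}\ F(x):=\big(\rho_1(\mu_x),\dots,\rho_n(\mu_x)\big)\quad\text{s.t.}\quad x\in X. \tag{1}$$
The scalarizations of [1] produce the criteria
$$\rho=p\big(\mathrm{diag}(\omega)((\rho_1,\dots,\rho_n)-u),t\big),\qquad \omega\in(0,1]^n,\ u\in\mathbb R^n,\ t\ge0. \tag{2}$$
One may instead scalarize the losses before averaging. This is the "stochastic approach" described in [1], and it gives $\rho(Z)=\mathbb E[h(Z)]$.

**Definition 2.1** A criterion $\rho$ is called

(i) *monotone* if $Z\preceq Z'$ almost surely implies $\rho(Z)\le\rho(Z')$;

(ii) *continuous* if it is weakly continuous on $\mathcal P(J)$ for every compact interval $J\subset I$;

(iii) *dimension-free* if, for every compact interval $J\subset I$ and every $\epsilon>0$, there are a sample size $N$ and a method such that, on every instance with range $J$,
$$\mathrm{Prob}\Big(\rho(\mu_{\hat x})\le\inf_{x\in X}\rho(\mu_x)+\epsilon\Big)\ge\frac34 .$$

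Outer probability is used if the event in (iii) is not measurable.

### 2.3 A Family of Test Problems

Let $V$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ whose distinct elements have inner product at most $1/8$. By Hoeffding's inequality, a vertex has inner product above $1/8$ with at most a fraction $e^{-m/128}$ of all vertices. Hence $|V|\ge e^{m/128}$. For $B\in\{0,1\}^V$ put
$$b_v(x):=(\langle v,x\rangle-3/4)_+,\qquad \chi(x,B):=\max_{v\in V}B_vb_v(x).$$
The function $\chi(\cdot,B)$ is convex and 1-Lipschitz. On the unit ball it takes values in $[0,1/4]$, and at most one $b_v$ is positive, because $\|v+v'\|\le3/2$ for $v\ne v'$.

Under the law $P_v$, the coordinates of $B$ are independent, $B_v$ has mean $q'$, and all others have mean $q$. An observation consists of $B$ and possibly further independent variables whose law does not depend on $v$.

**Lemma 2.1** *Let $0<q<1$ and $m\ge256(1+N\,\mathrm{kl}(q'\|q))$. For every method there is $v\in V$ with $P_v(b_v(\hat x)>0)\le1/2$.*

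*Proof* The events $\{b_v(\hat x)>0\}$ are disjoint. Each sample law has relative entropy $N\,\mathrm{kl}(q'\|q)$ with respect to the law in which all means equal $q$. Fano's inequality bounds the average of the probabilities by $(N\,\mathrm{kl}(q'\|q)+\log2)/\log|V|\le1/2$. □

## 3 Sample Average Approximation

### 3.1 Exponential Convergence

Consider the regularized SAA problem
$$\min\ \rho(\hat\mu_x)+\epsilon\|x\|^2\quad\text{s.t.}\quad x\in X. \tag{3}$$
Let $\varpi:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\varpi(r)\to0$ as $r\to0$. For an instance with compact range $J\subset I$, call a criterion *$\varpi$-regular* if it is monotone and
$$|\rho(\nu)-\rho(\mu_x)|\le\varpi(\pi(\nu,\mu_x))\qquad\text{for all }x\in X,\ \nu\in\mathcal P(J).$$
Continuity is required only at the true laws $\mu_x$. This will admit probability objectives.

**Theorem 3.1** *For every $\epsilon>0$ there are $\hat c,\hat\beta>0$, depending only on $\epsilon,\varpi,J,d$, such that the following holds on every instance with range $J$. With probability at least $1-\hat ce^{-\hat\beta N}$, for all $\varpi$-regular $\rho$ and all global minimizers $\hat x$ of (3),*
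$$\rho(\mu_{\hat x})\le\rho^*+4\epsilon,\qquad|\rho(\hat\mu_{\hat x})-\rho^*|\le2\epsilon,$$
*where $\rho^*:=\inf_{x\in X}\rho(\mu_x)$.*

*Proof* Choose $\gamma\in(0,1)$ with $\varpi(3\gamma)\le\epsilon$ and $\varpi\big(\sqrt{2\varpi(3\gamma)/\epsilon}\big)\le\epsilon$.

*Step 1: the good event.* Partition $J^d$ into $T$ cells of max-norm diameter at most $\gamma/2$. If two laws differ by at most $\gamma/2$ on every union of cells, a maximal coupling of the cell indices shows that their distance is at most $\gamma/2$. Thus, for a fixed $x$, an empirical law from $M$ observations is within $\gamma/2$ of $\mu_x$, except with probability $2^Te^{-M\gamma^2/2}$.

Let $K:=\lfloor\gamma^{-2}\rfloor$. A *code* is a list of at most $K$ triples $(j,l,\tau)$ with $j\le N$, $l\le d$ and $\tau\in\gamma\mathbb Z\cap(J+[0,\gamma])$. Its *point* is the least-norm $y\in X$ satisfying $f_l(y,\xi^j)\le\tau$ for all listed triples, if there is one. There are at most $(c_1N)^K$ codes, where $c_1$ depends only on $\gamma,J,d$.

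The point of a code is independent of the unlisted observations. Deleting the listed ones moves an empirical law by at most $K/N$. Hence, for $N\ge2K/\gamma$, the point satisfies
$$\pi(\hat\mu_y,\mu_y)\le\gamma \tag{4}$$
except with probability $2^Te^{-N\gamma^2/4}$.

Also fix deterministic points $x_i\in X$ whose laws form a maximal $\gamma$-separated subset of $\{\mu_x:x\in X\}$. Their number is bounded in terms of $\gamma,J,d$, by compactness of $\mathcal P(J)$. A union bound gives (4) for all coded points and all $x_i$ with probability at least $1-\hat ce^{-\hat\beta N}$. Small $N$ are covered by enlarging $\hat c$. We work on this event, which does not depend on $\rho$.

*Step 2: compression.* For each $x\in X$, some $x_i$ has $\pi(\hat\mu_{x_i},\mu_x)\le2\gamma$. Comparing $\hat x$ with $x_i$ in (3) gives
$$\rho(\hat\mu_{\hat x})\le\rho^*+2\epsilon. \tag{5}$$

Start with the empty code and its point $y$. While some $(j,l)$ has $f_l(y,\xi^j)>f_l(\hat x,\xi^j)+2\gamma$, append $(j,l,\tau)$, where $\tau$ is $f_l(\hat x,\xi^j)$ rounded up to $\gamma\mathbb Z$. The point $\hat x$ remains feasible. The new point $y'$ has $\|y'-y\|>\gamma$ by Lipschitz continuity, and $\|y'\|^2\ge\|y\|^2+\|y'-y\|^2$ by the projection inequality. So the process stops within $K$ steps, at a coded point with
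$$f(y,\xi^j)\preceq f(\hat x,\xi^j)+2\gamma\mathbf 1\ \ (j\le N),\qquad\|\hat x\|^2\ge\|y\|^2+\|\hat x-y\|^2 .$$

*Step 3: comparison.* Let $\nu$ be the empirical law of $\min\{f(y,\xi^j),f(\hat x,\xi^j)\}$. Then $\pi(\nu,\mu_y)\le3\gamma$, so
$$\rho(\hat\mu_{\hat x})\ge\rho(\nu)\ge\rho(\mu_y)-\varpi(3\gamma)\ge\rho^*-\epsilon. \tag{6}$$
Optimality in (3) now yields
$$\epsilon\|\hat x-y\|^2\le\rho(\hat\mu_y)-\rho(\hat\mu_{\hat x})\le2\varpi(3\gamma).$$
Since $\pi(\mu_{\hat x},\mu_y)\le\|\hat x-y\|$, the choice of $\gamma$ gives $\rho(\mu_{\hat x})\le\rho(\mu_y)+\epsilon$. Together with (5) and (6), this proves both assertions. □

**Corollary 3.1** *If $\rho_1,\dots,\rho_n$ are $\varpi$-regular, then Theorem 3.1 applies simultaneously to all scalarizations (2). On the same event, for every $x\in X$, each solution of (3) with $\omega=\mathbf 1$, $u=F(x)$ and $t=0$ satisfies $F(\hat x)\preceq F(x)+4\epsilon\mathbf 1$.*

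*Proof* The function $p(\cdot,t)$ is nondecreasing and 1-Lipschitz in the max-norm, so (2) is $\varpi$-regular. For the particular parameters stated, $\rho^*\le0$. □

Varying $u$ therefore covers the whole efficient set of (1), including its nonconvex parts.

### 3.2 Characterization of Dimension-Free Criteria

**Theorem 3.2** *A criterion is dimension-free if and only if it is monotone and continuous. If it is not monotone, then for some $J$ and $\epsilon$ every method needs $\Omega(m)$ observations on the unit ball of $\mathbb R^m$.*

*Proof* A continuous criterion is uniformly continuous on each compact set $\mathcal P(J)$, and (3) then has a solution. Sufficiency follows from Theorem 3.1. We prove necessity in three steps.

*Step 1: monotonicity.* Suppose that $Z\preceq Z'$ and $\rho(Z')<\rho(Z)$. By subdividing the segment between them, we may assume that $D:=Z'-Z\preceq\mathbf 1/4$. Define
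$$\phi(q):=\inf_{0\le\tau\le1}\rho(Z+\tau B^qD)\in[-\infty,\infty),$$
where $B^q$ is an independent Bernoulli variable with mean $q$. Then $\phi(1)<\phi(0)$.

On the unit ball, take $\xi=(Z,D,B)$ and $f(x,\xi):=Z+4\chi(x,B)D$. Under $P_v$, the optimal value is at most $\phi(q')$, while every $x$ with $b_v(x)=0$ has value at least $\phi(q)$.

Suppose first that $\phi(q)>\phi(1)$ for some $q\in(0,1)$, and take $q'=1$. By Lemma 2.1, whenever $m\ge256(1+N\log(1/q))$, there is a $v$ for which the error is at least $\phi(q)-\phi(1)$ with probability at least $1/2$.

Otherwise $\phi\le\phi(1)$ on $(0,1)$. Take $q=0$, $q'=1/(8N)$ and $m\ge128$. For some $v$, the method has $b_v(\hat x)>0$ with probability at most $1/2$ when all observed $B$ vanish. Hence $P_v(b_v(\hat x)>0)\le5/8$, and the error is at least $\phi(0)-\phi(1)$ with probability at least $3/8$. This holds for every $N$.

In both cases $\rho$ is not dimension-free, and the last assertion follows. From now on $\rho$ is dimension-free, hence monotone. Given a compact interval $J\subset I$, choose $\theta\in(0,1)$ with $J':=J+[0,2\theta]\subset I$.

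*Step 2: rare events.* We claim that for every $J$ and $\epsilon$ there is $\eta_0>0$ such that $J^d$-valued vectors with $\mathrm{Prob}(Z\ne Z')\le\eta_0$ satisfy $\rho(Z')\le\rho(Z)+\epsilon$.

Replacing $Z'$ by $\max\{Z,Z'\}$, assume that $Z\preceq Z'$. Choose a positive integer $K\ge|J|/\theta$. Let $N$ be a sufficient sample size for $(J',\epsilon/K)$, and put $\eta_0:=1/(8N)$, $D:=(Z'-Z)/K$ and $Z_j:=Z+jD$. For $0\le j<K$ and an unknown sign $\sigma$, consider
$$X=[-1,1],\qquad\xi=(Z_j,D,\sigma D),\qquad f(x,\xi)=Z_j+D+x\sigma D .$$
The optimal value is $\rho(Z_j)$, and every $x$ with $\sigma x\ge0$ has value at least $\rho(Z_{j+1})$. The two sample laws differ by at most $1/8$ in total variation. So, for one sign, $\mathrm{Prob}(\sigma\hat x<0)\le9/16<3/4$. This forces $\rho(Z_{j+1})\le\rho(Z_j)+\epsilon/K$. Summing over $j$ proves the claim.

*Step 3: small shifts.* Let $N$ be a sufficient sample size for $(J',\epsilon)$, and let $\eta_0$ be given by Step 2 for $(J',\epsilon)$. Choose integers $K,L$ with $N/K+2^{-L}\le\eta_0/2$. Put $m:=KL$ and $\eta:=\theta m^{-1/2}$.

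Let $Z$ be $J^d$-valued, and let $\sigma\in\{\pm1\}^{K\times L}$ be unknown. An observation consists of $Z$, an independent uniform index $j\le K$, and row $j$ of $\sigma$. On the unit ball put
$$f(x,\xi):=Z+\theta\max_{l\le L}\big(m^{-1/2}-\sigma_{jl}x_{jl}\big)_+\mathbf 1 .$$
The point $m^{-1/2}\sigma$ has value $\rho(Z)$.

Call row $j$ *correct* if $\sigma_{jl}\hat x_{jl}>0$ for all $l$. For uniformly random $\sigma$, an unobserved row is correct with probability at most $2^{-L}$. By Markov's inequality there is a $\sigma$ for which, with probability at least $1/2$, the fraction of correct rows is at most $\eta_0$. On all other rows, $f(\hat x,\xi)\succeq Z+\eta\mathbf 1$. Step 2 and monotonicity then give $\rho(\mu_{\hat x})\ge\rho(Z+\eta\mathbf 1)-\epsilon$. This event meets the event of success, so
$$\rho(Z+\eta\mathbf 1)\le\rho(Z)+2\epsilon .$$

Finally, two laws in $\mathcal P(J)$ at distance less than $\min\{\eta,\eta_0\}$ have a coupling with $Z'\preceq Z+\eta\mathbf 1$ outside an event of probability at most $\eta_0$. Therefore
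$$\rho(Z')\le\rho(\max\{Z',Z+\eta\mathbf 1\})\le\rho(Z+\eta\mathbf 1)+\epsilon\le\rho(Z)+3\epsilon .$$
By symmetry, $\rho$ is continuous. □

## 4 Smoothing Approximation

We now turn to rates for the criteria $\rho(Z)=\mathbb E[h(Z)]$. By Theorem 3.2, a dimension-free rate requires $h$ to be nondecreasing and continuous. In this section and the next, the range of the losses is unrestricted. Put
$$H(s):=\sup_z\,[h(z+s\mathbf 1)-h(z)].$$

**Assumption 4.1** The function $h:\mathbb R^d\to\mathbb R$ is nondecreasing and uniformly continuous, and $H(1)=1$.

For a nonconstant $h$ with the first two properties, the last is achieved by scaling. Our upper bounds use only $H(1)\le1$. Subtracting a term that does not depend on $x$, we work with
$$\ell_x(\xi):=h(f(x,\xi))-h(f(0,\xi))\in[-1,1],\qquad F_h(x):=\mathbb E[\ell_x(\xi)]\qquad(x\in X).$$
Let $x^*$ be a global minimizer of $F_h$ on $X$.

### 4.1 The Concavity Modulus

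Define
$$\delta(z,w):=h(z)-\tfrac12h(z+w)-\tfrac12h(z-w),$$
$$\kappa_0(s):=\sup_{z,\,\|w\|\le s}\delta(z,w),\qquad\kappa(s):=\kappa_0(s)+s^2 .$$
By uniform continuity, $\kappa$ is a continuous increasing bijection of $\mathbb R_+$. The identity $\delta(z,jw)=\sum_{|i|<j}(j-|i|)\,\delta(z+iw,w)$ gives $\kappa(js)\le j^2\kappa(s)$ for integers $j\ge1$. Consequently
$$\frac{\kappa(s')}{s'^2}\le4\,\frac{\kappa(s)}{s^2}\qquad(0<s\le s'). \tag{7}$$
Monotonicity of $h$ and subadditivity of $H$ give
$$\kappa_0(s)\le H(s),\qquad H(s)\ge1/\lceil1/s\rceil\ge s/2\qquad(0<s\le1). \tag{8}$$

We smooth $h$ by its proximal hull [22],
$$h_\beta(z):=\inf_W\ \mathbb E\Big[h(z+W)+\frac\beta2\|W\|^2\Big], \tag{9}$$
where $W$ ranges over finitely supported random vectors with mean zero. Part (i) below uses the classical argument for approximately convex functions [23, 24].

**Lemma 4.1** *Let Assumption 4.1 hold, and let $s>0$, $\gamma:=\kappa(s)$ and $\beta:=8\gamma/s^2$. Then*

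(i) *$h-2d\gamma\le h_\beta\le h$.*

(ii) *$h_\beta$ is nondecreasing and $2\sqrt\beta$-Lipschitz, and $h_\beta(z+\mathbf 1)\le h_\beta(z)+1$. For every $z$ there is $g(z)$ with $\|g(z)\|\le2\sqrt\beta$ and*
$$h_\beta(z')\ge h_\beta(z)+\langle g(z),z'-z\rangle-\frac\beta2\|z'-z\|^2\qquad\text{for all }z'. \tag{10}$$

*Proof* Put $\psi:=h+\frac\beta2\|\cdot\|^2$. Then $h_\beta+\frac\beta2\|\cdot\|^2$ is the convex hull of $\psi$.

Part (i). We have
$$\psi(z)-\tfrac12\psi(z+w)-\tfrac12\psi(z-w)\le\kappa(\|w\|)-\tfrac\beta2\|w\|^2\le\gamma,$$
using (7) when $\|w\|>s$. On any segment, let $E$ be the maximum of $\psi$ minus its chord. Apply the last inequality at a maximizer, with $z+w$ the nearer endpoint. This gives $E\le E/2+\gamma$, so $E\le2\gamma$.

By induction, Jensen's inequality for $j$ points fails for $\psi$ by at most $2(j-1)\gamma$. By Carathéodory's theorem, $d+1$ points suffice in the infimum defining the convex hull of a function on $\mathbb R^d$. This proves the lower bound. Taking $W=0$ proves the upper bound.

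Part (ii). Monotonicity and the increment bound pass through (9). Let $g(z)+\beta z$ be the least-norm subgradient of the convex hull of $\psi$ at $z$. This gives (10).

If $g(z)\ne0$, take $z'=z+\beta^{-1/2}g(z)/\|g(z)\|$. Since $\beta\ge8$, we have $z'\preceq z+\mathbf 1$, and (10) yields $\|g(z)\|\le\frac32\sqrt\beta$. Applying (10) along finer and finer subdivisions of a segment gives the Lipschitz bound. □

### 4.2 Candidate Solutions

Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $\xi$, and put
$$Q(y):=F_h(y)-F_h(x^*)+\tfrac14\|\ell_y-\ell_{x^*}\|_2^2 .$$
Both the excess value and the squared norm are nonnegative, so a bound on $Q$ controls each of them.

**Lemma 4.2** *Let Assumption 4.1 hold and let $0<\gamma=\kappa(s)\le1$. From at most $2/(\gamma s^2)$ observations and auxiliary randomization, one can construct a finite family of points $y(k)\in X$ and lengths $\lambda(k)\ge0$ with $\sum_ke^{-\lambda(k)}\le1$, such that some random index $k^*$ satisfies*
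$$\mathbb E\,Q(y(k^*))\le148d\gamma,\qquad\mathbb E\,\lambda(k^*)\le39d/s^2 .$$
*The construction does not use $x^*$ or the law of $\xi$. The index $k^*$ may depend on both.*

*Proof* Take $\beta$ as in Lemma 4.1. Let $G(y,\xi)$ be the $d\times m$ matrix whose rows are the least-norm subgradients of the losses at $y$. Then $\|G^Tw\|^2\le d\|w\|^2$.

*Step 1: a pointwise inequality.* Fix $y\in X$ and $\xi$. Put
$$z:=f(y,\xi),\qquad a:=G(y,\xi)(y-x^*),\qquad\Delta:=\ell_y(\xi)-\ell_{x^*}(\xi).$$
Let $\tilde\Delta$ be the same difference with $h_\beta$ in place of $h$. Both lie in $[-2,2]$, and $|\Delta-\tilde\Delta|\le2d\gamma$.

Convexity gives $f(x^*,\xi)\succeq z-a$. Hence $\tilde\Delta\le A:=h_\beta(z)-h_\beta(z-a)$. By Lemma 4.1(ii),
$$A\le\langle g(z),a\rangle+\tfrac\beta2\|a\|^2,\qquad A^2\le4\beta\|a\|^2 .$$
The function $\tau\mapsto\tau+\tau^2/4$ is increasing on $[-2,\infty)$ and 2-Lipschitz on $[-2,2]$. Therefore
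$$\Delta+\tfrac14\Delta^2\le\langle g(z),a\rangle+2\beta\|a\|^2+4d\gamma. \tag{11}$$

*Step 2: the family.* Subgradient steps will control the first term on the right of (11). Occasional guessed corrections will control the second. Put
$$T:=\lceil1/(\gamma s^2)\rceil\le2/(\gamma s^2),\qquad\eta:=s^2/(96d),\qquad\theta:=1/(2d).$$
Draw observations $\xi^1,\dots,\xi^T$, Bernoulli variables $B_1,\dots,B_T$ with mean $\gamma$, and a uniform index $R\in\{1,\dots,T\}$, all independently.

Consider all sequences $k=(k_1,\dots,k_T)$ with $k_r\in\mathbb Z^d$, $\|k_r\|_\infty\le2/s$, and $k_r=0$ whenever $B_r=0$. For each of them, set $y_1:=\Pi_X(0)$ and
$$y_{r+1}:=\Pi_X\big(y_r-G_r^T(\eta g_r+\theta sk_r)\big),$$
where $G_r:=G(y_r,\xi^r)$ and $g_r:=g(f(y_r,\xi^r))$. Define
$$y(k):=y_R,\qquad\lambda(k):=\sum_{r=1}^T\big(\|k_r\|^2+dB_r\big).$$
Since $\sum_{j\in\mathbb Z}e^{-j^2}<e$, we have $\sum_ke^{-\lambda(k)}\le1$.

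*Step 3: the good index.* Define $k^*$ recursively. Put $a_r:=G_r(y_r-x^*)\in[-2,2]^d$. When $B_r=1$, obtain $sk_r^*$ by rounding each coordinate of $a_r$ towards zero to a multiple of $s$. Along this run, $y_r$, $\xi^r$ and $B_r$ are independent.

The projection is nonexpansive and $2d\theta^2=\theta$, so
$$\begin{aligned}\|y_{r+1}-x^*\|^2-\|y_r-x^*\|^2&\le-2\eta\langle g_r,a_r\rangle+2d\eta^2\|g_r\|^2+\theta\big(\|sk_r^*-a_r\|^2-\|a_r\|^2\big)\\&\le-2\eta\langle g_r,a_r\rangle+8d\eta^2\beta+\theta B_r\big(ds^2-\|a_r\|^2\big).\end{aligned}$$
The parameters satisfy $\theta\gamma=6\eta\beta$ and $8d\eta^2\beta+\theta\gamma ds^2\le\gamma s^2$. Take expectations, sum over $r$, and use $\|y_1-x^*\|\le1$. This gives
$$2\eta\sum_{r=1}^T\mathbb E\big[\langle g_r,a_r\rangle+3\beta\|a_r\|^2\big]\le1+T\gamma s^2\le3 .$$
Since $3/(2\eta T)\le144d\gamma$, inequality (11) yields
$$\frac1T\sum_{r=1}^T\mathbb E\big[Q(y_r)+\beta\|a_r\|^2\big]\le148d\gamma .$$
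Both summands are nonnegative. The first gives the bound on $\mathbb E\,Q(y(k^*))$. The second gives
$$\mathbb E\,\lambda(k^*)\le\frac\gamma{s^2}\cdot\frac{148d\gamma T}\beta+d\gamma T=19.5\,d\gamma T\le\frac{39d}{s^2}.\qquad\square$$

## 5 Rate of Convergence

The dimension-free minimax error of $h$ is
$$\mathcal R_N(h):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\big[F_h(\hat x)-F_h(x^*)\big],$$
where the supremum includes all dimensions $m$. Define $s_*$, $\epsilon_N$ and $\Lambda_N$ by
$$Ns_*^2\kappa(s_*)=1,\qquad\epsilon_N:=\kappa(s_*),\qquad\Lambda_N:=\log(e+1/\epsilon_N). \tag{12}$$
Since $\kappa(s)\ge s^2$ and $\kappa(1)\le2$, we have $s_*^2\le N^{-1/2}\le\epsilon_N\le2$.

**Lemma 5.1** *Let Assumption 4.1 hold and let $\epsilon_N\le1/8$. Let $L$ be the largest integer with $2^{-L}\ge8\epsilon_N$, and put $s_j:=\kappa^{-1}(2^{-j})$. Then*
$$\mathcal R_N(h)\le C\Bigg(\epsilon_N+\sqrt{\frac{\Lambda_N}N}+\sum_{j=0}^L\sqrt{\frac{\kappa(s_j)}{Ns_j^2}}\Bigg). \tag{13}$$

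*Proof* Apply Lemma 4.2 at each scale $s_0,\dots,s_L$. Since $s_j\ge s_*$ and $\kappa(s_j)\ge8\epsilon_N$, each application needs at most $N/4$ observations. Use the same ones at all scales. There remain $M\ge N/2$ fresh observations. Write $\hat{\mathbb E}$ and $\|\cdot\|_M$ for their empirical mean and empirical $L^2$ norm.

A *chain* selects one member of each family. Denote its points by $y^0,\dots,y^L$ and its lengths by $\lambda_0,\dots,\lambda_L$. With $\ell_{y^{-1}}:=0$ and $\lambda_{-1}:=0$, put
$$D_j:=\ell_{y^j}-\ell_{y^{j-1}},\qquad\tau_j:=\lambda_j+\lambda_{j-1}+\tau,\qquad\tau:=\log\frac{4(L+1)}{\epsilon_N}.$$
The method returns the last point of a chain that minimizes the penalized sample average
$$\hat{\mathbb E}\,\ell_{y^L}+\mathrm{pen},\qquad\mathrm{pen}:=\sum_{j=0}^L\Big(2\|D_j\|_M\sqrt{\tau_j/M}+6\tau_j/M\Big).$$

Condition on the first stage. For a fixed pair of consecutive members, $|D_j|\le2$, and with probability at least $1-4e^{-\tau_j}$,
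$$|\hat{\mathbb E}D_j-\mathbb E_\xi D_j|\le\|D_j\|_2\sqrt{\frac{2\tau_j}M}+\frac{8\tau_j}{3M},\qquad\big|\|D_j\|_M-\|D_j\|_2\big|\le2\sqrt{\frac{\tau_j}M}. \tag{14}$$
The first inequality is Bernstein's. The second is the Chernoff–Hoeffding bound for $D_j^2/4$, combined with $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. Since $\sum_ke^{-\lambda(k)}\le1$ in each family, (14) holds for all levels and pairs with probability at least $1-\epsilon_N$.

On this event, every chain satisfies $|\hat{\mathbb E}\,\ell_{y^L}-F_h(y^L)|\le\mathrm{pen}$. Compare the selected chain with the chain of good indices from Lemma 4.2. For the latter we obtain
$$F_h(\hat x)-F_h(x^*)\le Q(y^L)+2\sum_{j=0}^L\Big(2\|D_j\|_2\sqrt{\tau_j/M}+10\tau_j/M\Big).$$
Off this event, the error is at most 2.

Lemma 4.2 gives $\mathbb E\,Q(y^L)\le C\epsilon_N$, $\mathbb E\|D_j\|_2^2\le C2^{-j}$ and $\mathbb E\tau_j\le Cs_j^{-2}+\tau$. By the Cauchy–Schwarz inequality,
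$$\mathcal R_N(h)\le C\Bigg(\epsilon_N+\sqrt{\frac\tau N}+\frac{(L+1)\tau}N+\sum_{j=0}^L\bigg(\sqrt{\frac{\kappa(s_j)}{Ns_j^2}}+\frac1{Ns_j^2}\bigg)\Bigg).$$
In the sum, the second term is at most the first, because $1/(Ns_j^2)\le\epsilon_N\le\kappa(s_j)$. Both $L+1$ and $\tau$ are at most $C\Lambda_N$, and $\Lambda_N^2/N\le\Lambda_N^2\epsilon_N^2\le C\epsilon_N$. This proves (13). □

**Lemma 5.2** *Let Assumption 4.1 hold, and put $\vartheta:=\sqrt{15/16}$. Then*

(i) *$\mathcal R_N(h)\ge\frac14H\big((2N)^{-1/2}\big)$.*

(ii) *For $0<s\le1/32$,*
$$\mathcal R_N(h)\ge c\min\Big\{\kappa_0(s)-\kappa_0(\vartheta s),\ \frac1{Ns^2},\ 1\Big\}.$$

*Proof* Part (i). Let $m=2N$ and $s=m^{-1/2}$, and let $X$ be the unit ball. Fix $z\in\mathbb R^d$. For an unknown $\sigma\in\{\pm1\}^m$, observe $(j,\sigma_j)$ with $j$ uniform, and put
$$f(x,\xi):=z+(s-\sigma_jx_j)_+\mathbf 1 .$$
The point $s\sigma$ always produces the loss $z$. Let $\sigma$ be uniformly random. At least half of the coordinates are unobserved, and each of these has $\sigma_j\hat x_j\le0$ with probability at least $1/2$. The expected error is thus at least $\frac14[h(z+s\mathbf 1)-h(z)]$. Take the supremum over $z$.

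Part (ii). Let $m:=\lfloor s^{-2}\rfloor$ and $X:=\mathrm{conv}\,V$. In Sect. 2.3 take $q'=0$ and $q:=\min\{1/2,\,m/(1024N)\}$. Since $\mathrm{kl}(0\|q)\le2q$ and $m\ge1024$, Lemma 2.1 applies.

Given $\eta>0$, choose $z$ and $\|w\|\le s$ with $\delta(z,w)\ge\kappa_0(s)-\eta$. By (8), choose $z_0$ with $h(z_0+\mathbf 1/8)-h(z_0)\ge1/9$. With probability $1/2$ each, let the loss vector be
$$z+\sigma\sqrt m\,x_jw\qquad\text{or}\qquad z_0+\chi(x,B)\mathbf 1,$$
where the sign $\sigma$ and the index $j$ are independent and uniform. Assumption 2.1 holds because $\sqrt m\,s\le1$.

Let $A_1(x)$ and $A_2(x)$ be the expectations of $h$ in the two cases, under $P_v$. On $X$ we have $\sqrt m|x_j|\le1$, and
$$A_1(x)\ge h(z)-\frac1m\sum_{j=1}^m\kappa_0\big(s\sqrt m|x_j|\big),\qquad A_1(v)\le h(z)-\kappa_0(s)+\eta .$$
In particular $A_1(x)\ge A_1(v)-\eta$. Also $A_2(x)\ge h(z_0)=A_2(v)$.

Suppose that $b_v(x)=0$. If $\langle v',x\rangle\ge7/8$ for some $v'\in V$, then $v'\ne v$ and $A_2(x)\ge A_2(v)+q/9$. Otherwise, since $x\in\mathrm{conv}\,V$,
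$$\|x\|^2\le\max_{v'\in V}\langle v',x\rangle<7/8 .$$
At least a fraction $1/15$ of the indices then have $\sqrt m|x_j|\le\vartheta$, so
$$A_1(x)\ge A_1(v)+\tfrac1{15}\big(\kappa_0(s)-\kappa_0(\vartheta s)\big)-\eta .$$
By Lemma 2.1, for some $v$ the output has $b_v(\hat x)=0$ with probability at least $1/2$. Letting $\eta\to0$ proves the assertion. □

The two lemmas combine to give the main result.

**Theorem 5.1** *Let $h$ satisfy Assumption 4.1, and consider all instances satisfying Assumption 2.1.*

(i) *With $\epsilon_N$ and $\Lambda_N$ as in (12), and constants depending only on $d$,*
$$c\,\frac{\epsilon_N}{\Lambda_N}\le\mathcal R_N(h)\le C\,\epsilon_N\Lambda_N\qquad\text{for all }N\ge1 .$$

(ii) *If $\kappa(s)\asymp s^\alpha$ on $(0,1]$, where $0<\alpha<2$, then $\mathcal R_N(h)\asymp N^{-\alpha/(\alpha+2)}$, with constants depending on $h$.*

(iii) *If $h+\frac\beta2\|\cdot\|^2$ is convex for some $\beta\ge0$, in particular if $\nabla h$ is $\beta$-Lipschitz, then*
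$$\frac c{\sqrt N}\le\mathcal R_N(h)\le C\sqrt{\frac{1+\beta}N}\,\log(eN).$$

*Proof* Part (i). The upper bound is trivial if $\epsilon_N>1/8$. Otherwise (7) gives
$$\kappa(s_j)/s_j^2\le4\epsilon_N/s_*^2=4N\epsilon_N^2 .$$
Each term of the sum in (13) is therefore at most $2\epsilon_N$. There are at most $C\Lambda_N$ terms, and $N^{-1/2}\le\epsilon_N$. The upper bound follows.

For the lower bound, put $\underline s:=(2N)^{-1/2}$ and $\bar s:=s_*/32$. Lemma 5.2(i) and (8) give
$$\mathcal R_N(h)\ge c\max\{N^{-1/2},\kappa_0(\underline s)\}. \tag{15}$$
Moreover,
$$\frac{\epsilon_N}{1024}\le\kappa(\bar s)=\bar s^2+\kappa_0(\underline s)+\big[\kappa_0(\bar s)-\kappa_0(\underline s)\big].$$
One of these three terms is at least $\epsilon_N/3072$. If it is the first or the second, (15) suffices, because $\bar s^2\le N^{-1/2}$.

If it is the third, then $1<\bar s/\underline s\le\sqrt{2/\epsilon_N}$. The sequence $\bar s,\vartheta\bar s,\vartheta^2\bar s,\dots$ falls below $\underline s$ within $C\Lambda_N$ steps. So one of its members $s$ satisfies
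$$\kappa_0(s)-\kappa_0(\vartheta s)\ge c\,\epsilon_N/\Lambda_N .$$
Since $1/(Ns^2)\ge\epsilon_N$, Lemma 5.2(ii) gives the lower bound.

Part (ii). Equation (12) gives $\epsilon_N\asymp N^{-\alpha/(\alpha+2)}$, which dominates $\sqrt{\Lambda_N/N}$. The numbers $\kappa(s_j)/s_j^2\asymp2^{j(2/\alpha-1)}$ grow geometrically, so the sum in (13) is $O(\epsilon_N)$.

For small $s$ we also have $\kappa_0(s)\asymp s^\alpha$. Hence, for large $N$, we have $\kappa_0(\bar s)\asymp\epsilon_N$, and a bounded number of multiplications of $\bar s$ by $\vartheta$ halves this value. The lower bound then holds without $\Lambda_N$. The finitely many remaining $N$ are covered by (15).

Part (iii). Here $\kappa(s)\le(1+\beta)s^2$, so (12) gives $\epsilon_N^2\le(1+\beta)/N$. Apply Part (i), using $\epsilon_N\ge N^{-1/2}$, and (15). □

The upper bound extends to all weighted sums at once, with exponentially small failure probability.

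**Corollary 5.1** *Let $h_1,\dots,h_n$ satisfy Assumption 4.1, and let $0<\epsilon<1$. Let $N_0\ge\epsilon^{-2}$ be a sample size at which the upper bound of Theorem 5.1(i) is at most $\epsilon$ for each $h_i$. For any integer $K\ge1$, one can obtain from $2KN_0$ observations a point $\hat x(\omega)$ for each $\omega$ in the unit simplex. With probability at least $1-3K(3/\epsilon)^ne^{-K/2}$, every $\hat x(\omega)$ is $6\epsilon$-optimal for $\sum_i\omega_iF_{h_i}$.*

*Proof* The function $\sum_i\omega_ih_i$ has $H(1)\le1$, and its modulus is at most the pointwise maximum of the individual moduli. Its $\epsilon_{N_0}$ is therefore at most the largest individual value, and the same upper bound applies.

Take an $\epsilon$-net of the simplex in the 1-norm with at most $(3/\epsilon)^n$ points. For each net point, run the method on $K$ disjoint blocks of size $N_0$. Some output is $2\epsilon$-optimal, except with probability $2^{-K}$.

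Select among the outputs by their sample averages on the other $KN_0$ observations. By Hoeffding's inequality, these averages are all accurate to $\epsilon$, except with probability $2Ke^{-K/2}$. The selected point is then $4\epsilon$-optimal. Take a union bound over the net. Passing to a nearest net point costs at most $2\epsilon$. □

## 6 Applications

### 6.1 Mean and Variance

Let $d=1$, $I=(0,1)$ and $\rho(Z)=\mathbb E[Z]+a\,\mathrm{Var}(Z)$ with $a\ge0$. This criterion is continuous.

For $a\le1/2$ it is monotone, because it is the minimum over $\tau\in[0,1]$ of $\mathbb E[Z+a(Z-\tau)^2]$, and each integrand is nondecreasing on $I$. For $a>1/2$, take $z<z'$ in $I$ with $2a(z'-z)>1$. Let $Z$ equal $z$ with a small probability $q$, and $z'$ otherwise. The derivative of $\rho(Z)$ in $z$ is $q[1-2a(1-q)(z'-z)]<0$.

By Theorem 3.2, the sample size is dimension-free for $a\le1/2$ and at least linear in $m$ for every $a>1/2$. The variance alone is not monotone either, so it also needs $\Omega(m)$ observations.

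### 6.2 Probability Objectives

Let $\rho_i(Z):=\mathrm{Prob}(\max_{l\in S_i}Z_l>0)$ be the probability of violating a group $S_i$ of constraints. Suppose that the instance has compact range and that
$$\mathrm{Prob}\Big(\Big|\max_{l\in S_i}f_l(x,\xi)\Big|\le r\Big)\le Mr\qquad\text{for all }i,\ x\in X,\ r>0 .$$
The definition of $\pi$ shows that each $\rho_i$ is regular with $\varpi(r)=(1+M)r$. Corollary 3.1 therefore answers the closing question of [1] for regularized SAA in this convex setting, with constants independent of $m$ and $n$. Some restriction on the distribution is necessary for such constants: when $0\in I$, the criterion is discontinuous, and Theorem 3.2 applies.

Theorem 5.1 also compares surrogates for the indicator, without any density assumption. For $0<t\le1$, consider
$$h^{\rm soft}(z):=\frac1{1+e^{-p(z,t)/t}},\qquad h^{\rm ramp}(z):=\min\big\{1,(p(z,0)/t)_+\big\}.$$
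Both satisfy Assumption 4.1 after scaling by a bounded factor. Their concavity moduli are of order $\min\{1,s^2/t^2\}$ and $\min\{1,s/t\}$. The upper estimates follow from derivative bounds, and the lower estimates from second differences in the direction $\mathbf 1$. Up to logarithms, their minimax errors are
$$\min\{1,(t^2N)^{-1/2}\}\qquad\text{and}\qquad\min\{1,(t^2N)^{-1/3}\}.$$
Smoothing was introduced in [1] for numerical convenience. Here it changes the exponent of the sampling error.

### 6.3 Value Functions of Prospect Theory

Let $d=1$, $a>0$ and $0<\alpha<1$. Put $h(z)=az^\alpha$ for $z\ge0$ and $h(z)=-|z|^\alpha$ for $z<0$. This is the value function of [25] written for losses, without probability weighting. It is $\alpha$-Hölder, and $\delta(s,s)=a(1-2^{\alpha-1})s^\alpha$. After normalization, Theorem 5.1(ii) gives the exact order $N^{-\alpha/(\alpha+2)}$. For the customary value $\alpha=0.88$, this is $N^{-11/36}$.

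## 7 Concluding Remarks

For bounded convex Lipschitz losses, monotonicity and continuity decide whether a criterion can be minimized with a dimension-free sample. For expectations of nondecreasing, uniformly continuous functions, a single modulus determines the rate up to logarithms.

Three questions remain. We do not know how much of the logarithmic gap in Theorem 5.1(i) and (iii) is necessary. We have not shown that regularized SAA attains these rates; our method enumerates exponentially many candidates. Finally, for nonlinear criteria such as (2), we have proved dimension-free exponential convergence but have not determined the optimal rate.
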